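# HOW MANY MEASUREMENTS DOES THE EVIDENCE PROCEDURE NEED? A SQUARE-ROOT THRESHOLD FOR NORM PRIORS

Claude

*Autonomous unpublished manuscript*

## Abstract

Wolpert and Strauss argued that when the evidence is sharply peaked, the evidence procedure can reproduce the hierarchical posterior only if the likelihood dominates the prior. We determine how many measurements are really needed for priors $\exp(-\alpha\|f\|)$ given by a norm on $\mathbb R^N$, with hyperprior $1/\alpha$ and a proper posterior. Over all norms, and all likelihoods that depend on $M<N$ linear measurements, the least possible total variation error is of order $\min\{1,(N-M)/M^2\}$.

The maximum norm with exactly measured coordinates attains this order, so the error can vanish while almost every coordinate goes unmeasured. When $\alpha$ is chosen optimally, the same example is exactly optimal for Hellinger distance and Kullback–Leibler divergence. If $M=o(\sqrt N)$, the error tends to 1 for every norm, data set and value of $\alpha$.

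For gaussian noise and a gamma hyperprior of fixed shape, the threshold $\sqrt N$ persists at any rank, with $M$ replaced by the number of "good measurements". In that setting, gaussian and lasso priors give error tending to 1 whenever this number is $o(N)$.

> "... the evidence framework is shown to introduce negligible predictive error under straightforward conditions."
> – D. J. C. MacKay, in [7]

> "... if $f(\mathbf Y\mid\theta)$ is extremely concentrated as a likelihood, the prior being used may not matter."
> – J. G. Scott and J. O. Berger, in [14]

## 1 Introduction

A prior over a vector $f$ often contains an unknown regularization constant $\alpha$. Hierarchical Bayes integrates over $\alpha$. The evidence procedure, also called empirical Bayes, fixes it at the value $\alpha_{ev}$ that the data favor most [4, 7]. It remains in use for imaging with priors built from norms [15].

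Wolpert and Strauss [16] compared the two posteriors. They gave a pointwise lower bound on the difference, and deduced that when the evidence is peaked, accuracy requires the posterior to lie near one level set of the regularizer. From this and a gaussian example they drew their informal main conclusion: such accuracy requires a likelihood-dominated problem, in which the prior hardly matters.

How much of that conclusion can be made into a theorem? We answer this for norm priors, measuring error by the total variation distance between the full posteriors. The first three results below are for the prior $\exp(-\alpha\|f\|)$ on $\mathbb R^N$ with hyperprior $1/\alpha$, a likelihood depending on $M<N$ linear measurements, and a proper posterior.

1) **Likelihood domination is unnecessary.** With the maximum norm and $M$ exactly measured coordinates, the error is $O((N-M)/M^2)$ (theorem 1). For $\sqrt N\ll M\ll N$ the error vanishes and the evidence is sharply peaked, yet each unmeasured coordinate asymptotically keeps all of its prior variance.

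2) **No norm does better.** For every norm, every such likelihood and every value substituted for $\alpha$, the error is at least $\min\{1,(N-M)/M^2\}/1000$. It tends to 1 if $M=o(\sqrt N)$ (theorem 3).

3) **The cube is the exact extremal case.** With the best value of $\alpha$, the example in 1) minimizes every Rényi divergence, for every $N$ and $M$ (theorem 4).

4) **Weak measurements do not help.** Take gaussian noise, a gamma hyperprior of fixed shape and a measurement matrix of any rank. The threshold $\sqrt N$ then applies to the number $G$ of good measurements, which is computed from the evidence procedure's own posterior (theorem 5). For gaussian and lasso priors the error tends to 1 throughout the larger range $G=o(N)$ (theorem 6), which supports the conclusion of [16] for those priors.

Work since [16] has mostly addressed other questions. MacKay [7] defends the procedure on the grounds of predictive error. Scott and Berger [14] give examples of growing dimension in which the two posteriors do not converge in Kullback–Leibler divergence. Petrone, Rousseau and Scricciolo [10] prove merging in total variation for regular parametric models, and [12] refines this to higher order. Rousseau and Szabo [13] compare contraction rates, and Lee and Deb [6] compare one-dimensional summaries with those of an oracle posterior.

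The closest probabilistic relatives of our results are the finite de Finetti theorems for particular norms [2, 5]. We know of no earlier error bound in terms of the number of measurements that is uniform over norms, and no earlier identification of the square-root threshold.

All our results concern the full posterior. Low-dimensional expectations can be accurate when it is not [7, 16].

## 2 What is being compared?

Let $\|\cdot\|$ be a norm on $\mathbb R^N$ with closed unit ball $B$, and put $U(f)=\|f\|^p$ with $p>0$. We take

$$P(f\mid\alpha)\propto\alpha^{N/p}e^{-\alpha U(f)},\qquad P(\alpha)\propto\alpha^{a-1}e^{-b\alpha},\qquad a,b\ge0. \tag{1}$$

Put $n=N/p+a$, and assume $n\ge1$ throughout. The *basic case* is $p=1$, $a=b=0$, where $n=N$. A gaussian prior has $p=2$.

Integrating out $\alpha$, as in [1, 9, 16], gives the true posterior $P$. Setting $\alpha=\kappa$ gives the plug-in posterior $P_\kappa$:

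$$P(df)\propto P(D\mid f)\,(U+b)^{-n}\,df,\qquad P_\kappa(df)\propto P(D\mid f)\,e^{-\kappa U}\,df. \tag{2}$$

We always assume that $P$ is proper. The error is

$$\Delta(\kappa)=\sup_{\mathcal A}|P(\mathcal A)-P_\kappa(\mathcal A)|.$$

Write $\pi$ for the posterior density of $\log\alpha$, and let $\log\alpha_{ev}$ be a global maximizer of $\pi$. For the hyperprior $1/\alpha$ this says that $\alpha_{ev}$ maximizes $P(D\mid\alpha)$, as in section 3 of [16].

We say that there are *$M$ measurements* if $P(D\mid f)$ depends only on $y=Af$, where $A$ is an $M\times N$ matrix of rank $M$ and $1\le M<N$. Put $d=N-M$. The measure $P(D\mid f)\,df$ is then Lebesgue measure on the $d$-dimensional fibers $\{Af=y\}$, integrated against a measure $\lambda(dy)$. We allow any $\lambda$ that makes $P$ proper. A point mass describes exact measurements.

The two posteriors differ only through $T=\log(U+b)$. By (2), their density ratio is

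$$R\equiv\frac{dP_\kappa}{dP}\propto e^{-h(T+\log(\kappa/n))},\qquad h(t)=n(e^t-1-t)\ge0. \tag{3}$$

Since $h(t)\approx nt^2/2$, accuracy should require $T$ to be determined to better than $1/\sqrt n$. This is the level-set observation of [16], and the next lemma supplies the quantitative forms we need. Call a probability law on the line *$(H,\delta)$-spread* if it gives every interval $I$ probability at most $H|I|+\delta$.

**Lemma 1:**

(a) Suppose the law of $T$, under $P$ or under $P_\kappa$, is at least $q$ times an $(H,\delta)$-spread law, with $\delta\le1/4$. Then
$$\Delta(\kappa)\ge q(1-4\delta)\min\{1,n/H^2\}/500.$$

(b) If the law of $T$ under $P$ is $(H,\delta)$-spread, then for all $\kappa,\eta>0$,
$$1-\Delta(\kappa)\le2e^{-\eta}+(4\sqrt\eta+2\eta)H/\sqrt n+2\delta.$$

(c) Along any sequence of problems with $\max\pi=o(\sqrt n)$, we have $\inf_\kappa\Delta(\kappa)\to1$.

**Proof:** Let $l(x)$ be the length of $\{h\le x\}$. As $h$ is convex, $l$ is concave, and $l(0)=0$. For $t\ge0$ we have $e^t-1-t\ge t^2/2$ and $e^{-t}-1+t\ge t^2/(2+t)$. Hence $l(x)\le2\sqrt{2x/n}+x/n$.

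By (3), the event $|\log R|\le\eta$ confines $T$ to at most two intervals. By concavity of $l$, their total length is at most
$$l(2\eta)\le(4\sqrt\eta+2\eta)/\sqrt n,$$
whatever the normalizing constant in (3) may be.

For (a), take $\eta=\min\{1,n/H^2\}/100$. The total length is at most $5\sqrt{\eta/n}$, so a spread law gives the two intervals probability at most $1/2+2\delta$. Outside them, both $|R-1|$ and $|R^{-1}-1|$ are at least $1-e^{-\eta}\ge0.99\eta$. Now use $2\Delta=E_P|R-1|=E_{P_\kappa}|R^{-1}-1|$.

For (b), write $1-\Delta=E_P\min\{1,R\}$. The event $R<e^{-\eta}$ contributes at most $e^{-\eta}$. So does the event $R>e^\eta$, by Markov's inequality. The two intervals contribute the remaining terms.

For (c), note that given $f$, the variable $\Gamma=\alpha(U+b)$ has the standard gamma law of shape $n$. Thus $\log\alpha=\log\Gamma-T$ with $\Gamma$ independent of $T$. The variance of $\log\Gamma$ is $\sum_{j\ge0}(n+j)^{-2}\le2/n$. So $\log\Gamma$ lies within $2/\sqrt n$ of its mean with probability at least $1/2$, and
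$$P(T\in I)\le2(\max\pi)\,(|I|+4/\sqrt n).$$
Apply (b), pass to the limit, and then let $\eta\to\infty$. QED.

## 3 The cube case

It is classical that $M$ samples from a uniform distribution determine its endpoint to relative accuracy $1/M$. The prior given by the maximum norm is a mixture of uniform distributions on cubes, so $M$ of its coordinates determine $T$ to that accuracy. This is finer than $1/\sqrt N$ as soon as $M\gg\sqrt N$. It remains to show that maximizing the evidence finds the right value of $\alpha$.

**Theorem 1:** In the basic case, take the maximum norm and let $y$ be the first $M$ coordinates of $f$, where $M\ge8$ and $1\le d\le M^2/4$. Suppose $\lambda$ is a finite nonzero measure carried by $\{\Lambda\le\|y\|_\infty\le(1+\epsilon)\Lambda\}$, where $\Lambda>0$ and $0\le\epsilon\le1/4$. Then

$$\Delta(\alpha_{ev})\le\frac{10(N-M)}{M^2}+3N\epsilon^2 .$$

In particular, for exact measurements with any value $y\ne0$, the bound holds with $\epsilon=0$.

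**Proof:** Write $e^{-\alpha U}=\int_U^\infty\alpha e^{-\alpha r}dr$ and integrate out the unmeasured coordinates. This shows that the prior density of $y$ given $\alpha$ is a constant times

$$\|y\|_\infty^{-M}F(\alpha\|y\|_\infty),\qquad F(z)=z^M\int_z^\infty t^de^{-t}\,dt. \tag{4}$$

We first locate the peak of $F$. Put $j(t)=(1+t/z)^de^{-t}$ and $J(z)=\int_0^\infty j(t)\,dt$. Then $zF'/F=M-z/J(z)$, which is strictly decreasing in $z$. Since $J(N)\le N/(N-d)=N/M$, it is nonpositive at $z=N$.

Let $\bar t$ be the mean of the density $j/J$. Integrating the identity $((z+t)j)'=(1+d-z-t)j$ gives $zF'/F=N+1-z-\bar t$. For $z>d$, the ratio of $j$ to $e^{-(1-d/z)t}$ is decreasing in $t$, so $\bar t\le z/(z-d)$. Therefore
$$zF'/F\ge N-z-\frac d{z-d}.$$
At $z=N-2d/M$ we have $z-d\ge M/2$, so the right side is nonnegative. Thus $F$ has a single peak, and it lies in $[N-2d/M,\,N]$.

The evidence is the integral of (4) against $\lambda$. Its maximizers therefore lie between $(N-2d/M)/((1+\epsilon)\Lambda)$ and $N/\Lambda$. Put $q=d/N$ and $c=\alpha_{ev}\|y\|_\infty/N$. For $\lambda$-almost every $y$,

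$$-\tfrac12\le-(2q/M+\epsilon)\le c-1\le\epsilon. \tag{5}$$

Given $y$, the true posterior of the unmeasured coordinates $f'$ is proportional to $\max\{\|y\|_\infty,\|f'\|_\infty\}^{-N}$. Integrating over cubical shells shows that $Z=\log(U/\|y\|_\infty)\ge0$ satisfies $P(Z>t\mid y)=qe^{-Mt}$ for $t\ge0$. Hence $E[Z\mid y]=q/M$ and $E[e^Z\mid y]=1+q/(M-1)$.

In (3) we have $R=e^{-h}/E_Pe^{-h}\ge1-h$. It follows that $\Delta=E_P(1-R)_+\le E_Ph$. The argument of $h$ is $Z+\log c$, so

$$E[h\mid y]=N\left[(c-1-\log c)+\frac{(c-1)q}{M-1}+\frac q{M(M-1)}\right].$$

For $c\ge1/2$ we have $c-1-\log c\le(c-1)^2$. By (5), the first term in brackets is therefore at most $8q^2/M^2+2\epsilon^2$. The second is at most $\epsilon^2/2+q^2/(2(M-1)^2)$. Since $M\ge8$ and $q\le1$, the bracket is at most $10q/M^2+3\epsilon^2$. QED.

For example, measuring five percent of a million coordinates exactly gives an error below $0.004$. Bounded noise of size $o(\|D\|_\infty/\sqrt N)$ adds only $o(1)$ to the bound.

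To see how far this is from likelihood domination, take exact measurements with $\sqrt N\ll M\ll N$. The likelihood is constant along almost all coordinates. Under $P$, the vector $f'$ is uniform on a cube of random half-width $r$, with density proportional to $r^{-M-1}$ on $[\Lambda,\infty)$. Each unmeasured coordinate therefore has posterior variance $\Lambda^2M/(3(M-2))$. Its prior variance at $\alpha_{ev}$ is $(N+1)(N+2)/(3\alpha_{ev}^2)$, and by (5) the ratio of the two tends to 1.

The evidence is also sharply peaked, since $\log\alpha=\log\Gamma-Z-\log\Lambda$ has standard deviation $O(N^{-1/2})$.

None of this conflicts with the formal bounds of [16]. The posterior does lie near a level set of $U$. But a few measurements suffice to put it there, so the informal step from level sets to likelihood domination fails.

## 4 Formal bounds for arbitrary norms

We now return to the general model (1) with $M$ measurements. We first show that the uncertainty about $T$ found for the cube is present, as an independent summand, in every problem. The lower bounds and the extremality of the cube both follow from this.

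Put
$$m=M/p+a,\qquad q=1-m/n.$$
Let $\xi$ be a standard exponential variable. Let $Z$ equal $0$ with probability $1-q$, and be distributed as $\xi/m$ otherwise. Finally put
$$V(r)=\int_{rB}P(D\mid f)\,df.$$

We use Brunn's theorem [3]: the $d$-th root of the volume of parallel $d$-dimensional sections of a convex body is concave on its support. The passage from monotonicity to an independent summand is the device of Khinchine's representation of unimodal laws, as generalized by Olshen and Savage [8].

**Theorem 2:** For every norm and every likelihood with $M$ measurements, the law of $T$ under $P$ is the law of $W+Z$, for some random variable $W$ independent of $Z$.

**Proof:** Take $\xi$ independent of $T$. The density of $T+\xi/n$ is
$$w(t)=E_P\big[ne^{-n(t-T)};\,T\le t\big]\le n.$$
The factor $e^{nT}$ cancels the prior in (2). So $w(t)=0$ for $e^t\le b$, and otherwise
$$w(t)=Ce^{-nt}V(r),\qquad r=(e^t-b)^{1/p},$$
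for a constant $C$.

Let $v(y)$ be the $d$-dimensional volume of $B\cap\{Af=y\}$. This function is even, so by Brunn's theorem $v(y/r)$ is nondecreasing in $r$. Hence $V(r)/r^d=\int v(y/r)\,\lambda(dy)$ is nondecreasing. Since $n-m=d/p$, the function

$$\Phi(t)\equiv e^{mt}w(t)=C(1-be^{-t})^{d/p}\,\frac{V(r)}{r^d}$$

is nondecreasing as well. It tends to 0 at $-\infty$ because $w$ is bounded. Therefore, for almost every $t$,

$$w(t)=\int_{z\le t}me^{-m(t-z)}\;\frac{e^{-mz}}m\,d\Phi(z).$$

Integrating over $t$ shows that $m^{-1}e^{-mz}d\Phi(z)$ is a probability law. Let $W$ have this law, independently of $\xi$. The last display says that $T+\xi/n$ and $W+\xi/m$ have the same distribution. Taking characteristic functions,

$$Ee^{isT}=Ee^{isW}\,\frac{m(n-is)}{n(m-is)}=Ee^{isW}\left[(1-q)+q\,\frac m{m-is}\right].$$

The bracket is the characteristic function of $Z$. QED.

No convexity, symmetry or smoothness of the likelihood was used, and the data need not be typical of the model.

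**Theorem 3:** For every norm, every likelihood with $M$ measurements and every $\kappa>0$,

$$\Delta(\kappa)\ge\frac q{500}\min\Big\{1,\frac n{m^2}\Big\}. \tag{6}$$

If $x=m/\sqrt n\le1/e$, then also

$$\Delta(\kappa)\ge1-10x\log(1/x). \tag{7}$$

In the basic case, let $\Delta^*(N,M)$ be the infimum of $\Delta(\alpha_{ev})$ over all norms and all likelihoods with $M$ measurements. Then for all $1\le M<N$,

$$\frac1{1000}\min\Big\{1,\frac{N-M}{M^2}\Big\}\le\Delta^*(N,M)\le49\min\Big\{1,\frac{N-M}{M^2}\Big\}. \tag{8}$$

The same bounds hold if the infimum is also taken over the value substituted for $\alpha$.

**Proof:** By theorem 2, the law of $T$ has a component of weight $q$ distributed as $W+\xi/m$. That variable has density at most $m$, so it is $(m,0)$-spread. Lemma 1(a) gives (6).

The whole law is $(m,m/n)$-spread, and $m/n\le x$. Lemma 1(b) with $\eta=\log(1/x)\ge1$ gives (7).

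In the basic case, if $M^2\ge N$, the right side of (6) is $d/(500M^2)$. If $M^2<N$, then $N\ge M^2+1\ge2M$, so the right side is at least $1/1000$. This proves the lower bound in (8).

Theorem 1 with $\epsilon=0$ gives the upper bound when $M\ge8$ and $d\le M^2/4$. In every other case $d/M^2\ge1/49$, and $\Delta\le1$ suffices. QED.

Thus the prior and the measurements can be chosen to make the error vanish exactly when $M/\sqrt N\to\infty$. Because (6) and (7) hold for every $\kappa$, no other rule for setting the hyperparameter lowers this threshold.

The constants in (8) are not sharp. For several other measures of error, theorem 2 identifies an optimal problem with no loss at all. By the *cube problem* we mean the maximum norm with $b=0$ and exact measurement of the first $M$ coordinates, at a value with $\|y\|_\infty=1$.

**Theorem 4:** Fix $N,M,p$ and $a$. Measure error by Hellinger distance, or by a Rényi divergence of any order in $(0,\infty)$ in either direction. This includes both Kullback–Leibler divergences. For every norm, every $b$ and every likelihood with $M$ measurements, the infimum of the error over $\kappa$ is at least the corresponding infimum for the cube problem.

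**Proof:** In the cube problem $V(r)=(2r)^d$ for $r\ge1$, and $V(r)=0$ otherwise. So $\Phi$ is a step function and $W=0$. The density ratio at $\kappa$, call it $R^0_\kappa$, is therefore the multiple of $\exp(nZ-\kappa e^Z)$ with mean 1.

In a general problem, realize $T$ as $W+Z$ and put $u(W)=E[R\mid W]$, so that $Eu=1$. By (3), given $W=z$, the ratio $R/u(z)$ has the law of $R^0_{\kappa e^z}$. Writing $c_s(\kappa)=E(R^0_\kappa)^s$, we obtain
$$ER^s=E\big[u(W)^s\,c_s(\kappa e^W)\big].$$
By Jensen's inequality, this is at most $\sup c_s$ for $0<s<1$. It is at least $\inf c_s$ for $s<0$ or $s>1$. This proves the claim for Hellinger distance and for all orders other than 1.

For order 1, the same conditioning writes $E[-\log R]$ as $E[-\log u]$ plus an average of the corresponding divergences for the cube problem. It writes $E[R\log R]$ as $E[u\log u]$ plus such an average weighted by $u$. Both extra terms are nonnegative. QED.

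## 5 Counting only the good measurements

Many inverse problems have full rank even though few directions are well measured. Section 4 says nothing about them, so we now replace the rank by an effective count.

Let $D=Af+\text{noise}$, where $A$ is any nonzero matrix and the noise is gaussian with covariance $\sigma^2I$. Take $b>0$, which is needed for $P$ to be proper. Define

$$G=\sigma^{-2}\operatorname{tr}\operatorname{Cov}(Af\mid\alpha_{ev},D),\qquad g=G/p+a .$$

For a gaussian prior, $G$ is Gull's number of good measurements [4]. Its definition involves only the evidence procedure's posterior.

**Theorem 5:** In this setting the following hold.

(i) For every norm, matrix and data set with $g+\sqrt n\le n/32$,
$$\Delta(\alpha_{ev})\ge\frac n{4000\,(g+\sqrt n)^2}.$$

(ii) Along any sequence of problems with $n\to\infty$ and $g=o(\sqrt n)$, we have $\inf_\kappa\Delta(\kappa)\to1$.

(iii) Take the norm, matrix and dimensions of theorem 1, with $p=1$, $a=0$, $b=\sigma$ and fixed data with $\|D\|_\infty=1$. As $\sigma\to0$, we have $G\to M$, and $\Delta(\alpha_{ev})$ tends to a limit of at most $10(N-M)/M^2$.

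Part (iii) shows that, for $p=1$ and $a=0$, the order of the bound in (i) and the threshold in (ii) cannot be improved.

**Proof:** For (i) and (ii), rescale so that $\sigma=1$.

*Step 1: a replacement for Brunn's theorem.* Let $\mu_r$ and $G_r$ be the mean, and the trace of the covariance, of $Af$ under the posterior for the uniform prior on $rB$. Differentiating $V(r)=r^N\int_BP(D\mid rf)\,df$ gives
$$rV'(r)/V(r)=N+\langle D-\mu_r,\mu_r\rangle-G_r .$$

The inner product is nonnegative, by the standard contraction property of posterior means under log-concave priors. To see this, put
$$\Psi(z)=\log\int_{rB}\exp\big(\langle z,Af\rangle-|Af|^2/2\big)\,df.$$
This function is even and convex, and $\nabla\Psi(D)=\mu_r$. By Prékopa's theorem that marginals of log-concave functions are log-concave [11], $\Psi(z)-|z|^2/2$ is concave. So $\mu_r=QD$, where the symmetric matrix $Q=\int_0^1\nabla^2\Psi(tD)\,dt$ satisfies $0\preceq Q\preceq I$. The inner product equals $D^TQ(I-Q)D\ge0$. Since $V$ is also increasing,

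$$rV'(r)/V(r)\ge\max\{0,\,N-G_r\}. \tag{9}$$

*Step 2: a differential inequality.* Work under $P_\kappa$ with $\kappa=\alpha_{ev}$. Put $X=\kappa(U+b)$ and $S=X+\xi$, with $\xi$ an independent standard exponential, and put $\nu=n+1$. We have
$$\pi(t)\propto e^{nt}\int P(D\mid f)\,e^{-e^t(U+b)}\,df. \tag{10}$$
Stationarity at $t=\log\kappa$ gives $EX=n$, so $ES=\nu$.

The joint density of $(f,S)$ is proportional to $P(D\mid f)e^{-S}$ on $\{X\le S\}$. So given $S$, the law of $f$ is the posterior of step 1, with $r=(S/\kappa-b)^{1/p}$. The law of total variance gives $EG_r\le G$.

The density $\theta(t)$ of $\log S$ is proportional to $e^{t-e^t}V(r)$ for $e^t>\kappa b$, and is zero otherwise. It is locally absolutely continuous and tends to 0 at $+\infty$. Put $\gamma(t)=a+G_r/p$. Since $d\log r/dt\ge1/p$, inequality (9) yields

$$\theta'(t)\ge\big(\nu-e^t-\gamma(t)\big)\theta(t),\qquad\int\gamma\theta\le g. \tag{11}$$

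*Step 3: proof of (i).* Let $K=E(\nu-S)_+=E(S-\nu)_+$. Multiply (11) by $\phi(e^t)$, where $\phi(s)=\min\{1,(\nu-s)_+/\sqrt\nu\}$, and integrate by parts. This gives
$$E[\phi(S)(\nu-S)]-g\le E[S|\phi'(S)|]\le\sqrt\nu .$$
Also $(\nu-s)_+(1-\phi(s))\le\sqrt\nu/4$. Therefore $K\le g+\frac54\sqrt\nu\le g+2\sqrt n$. Integrating the negative part of $\theta'$ and using (11) again,
$$\max\theta\le K+g\le H,\qquad H\equiv2(g+\sqrt n).$$

We claim that $\log X$, and hence $T$, is $(H,2H/n)$-spread. Consider an interval $I=(t_1,t_2]$ and put $s=e^{t_2}$. If $s\ge n/2$, use
$$\Pr(\log X\in I)\le\Pr(\log S\in I)+\Pr(X\le s<S).$$
The first term on the right is at most $H|I|$. The second equals $E[e^{-(s-X)};X\le s]$, which is the density of $S$ at $s$, namely $\theta(t_2)/s\le2H/n$.

If $s<n/2$, then
$$\Pr(\log X\in I)\le2E(n-X)_+/n\le2K/n\le2H/n,$$
where the middle inequality is Jensen's, applied to $\xi$. This proves the claim.

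The hypothesis of (i) says that $2H/n\le1/8$. Lemma 1(a) with $q=1$ now gives (i).

*Step 4: proof of (ii).* Put $k(t)=\exp(\nu t-e^t)$ and $u=\theta/k$. By (11), $u'\ge-\gamma u$. For $\tau\ge0$, equation (10) and the identity $Ee^{\xi(1-e^{-\tau})}=e^\tau$ give

$$\frac{\pi(\log\kappa-\tau)}{\pi(\log\kappa)}=e^{-\nu\tau}Ee^{S(1-e^{-\tau})}=\int u(t+\tau)k(t)\,dt. \tag{12}$$

Define $t^*$ by $e^{t^*}=\nu+2H$. Since $K\le H$, we have $\Pr(\log S\le t^*)\ge1/2$. For $t\le t^*$ and $t\le z\le t+\tau$,
$$k(t)/k(z)\le C_\tau\equiv\exp\big[\tau(e^{t^*+\tau}-\nu)\big].$$
Consequently, for $t\le t^*$,
$$u(t+\tau)k(t)\ge\theta(t)-C_\tau\int_t^{t+\tau}\gamma(z)\theta(z)\,dz .$$
Integrating over $t\le t^*$ shows that (12) is at least $1/2-g\tau C_\tau$.

Fix $L>0$. Under the hypotheses of (ii), $H=O(\sqrt n)$. So uniformly for $0\le\tau\le L/\sqrt n$, the factor $C_\tau$ stays bounded and $g\tau\to0$. Eventually (12) is at least $1/3$ on this whole range. Since $\pi$ integrates to 1, this forces $\max\pi\le3\sqrt n/L$. As $L$ is arbitrary, lemma 1(c) applies.

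*Step 5: proof of (iii).* Consider the box $\|y-D\|_\infty\le1/2$. The function $t\mapsto F(e^t)$ is continuous and vanishes at $\pm\infty$. So on the box, the densities (4) are bounded and equicontinuous in $y$, uniformly in $\alpha$. Off the box, the noise density tends to 0 uniformly. Hence $e^{-\sigma\alpha}P(D\mid\alpha)$ converges, uniformly in $\alpha$, to a constant times $F(\alpha)$. It follows that $\alpha_{ev}$ converges to the unique peak of $F$.

The unnormalized true posterior is the noise density times $(U+\sigma)^{-N}$. Its mass off the box is $O(\sigma^{-M}e^{-1/(8\sigma^2)})$, which tends to 0. On the box, $(U+\sigma)^{-N}$ is dominated by the integrable function $\max\{1/2,\|f'\|_\infty\}^{-N}$. So the law of $U$ converges weakly to its law under exact measurements.

The ratio $R$ is the normalization of the bounded, uniformly continuous function $x^Ne^{-x}$, evaluated at $x=\alpha_{ev}(U+\sigma)$. Thus $\Delta(\alpha_{ev})$ converges to its value for exact measurements, which theorem 1 bounds.

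Finally, given $\alpha_{ev}$, the posterior density of $\zeta=(y-D)/\sigma$ is proportional to $e^{-|\zeta|^2/2}$ times (4) evaluated at $D+\sigma\zeta$. The latter factor is bounded and converges pointwise to a positive constant. Dominated convergence gives $G\to M$. QED.

## 6 Variations on the prior

Many familiar priors need far more than $\sqrt N$ good measurements. Call a prior a *gaussian mixture* if $P(f\mid\alpha=1)$ is a mixture of centered gaussian distributions.

Besides gaussian priors, this class contains every prior with $p=1$ whose norm has the form $\sum_j|B_jf|_2$ for matrices $B_j$. The reason is the well-known fact that $e^{-|z|_2}$ is a mixture of the functions $e^{-s|z|_2^2}$, $s>0$. The lasso and the group lasso are examples, and so is total variation when boundary conditions make it a norm.

**Theorem 6:** In the setting of section 5, suppose $1\le p\le2$ and the prior is a gaussian mixture. Along any sequence of problems with $n\to\infty$ and $g=o(n)$, we have $\inf_\kappa\Delta(\kappa)\to1$.

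**Proof:** Take $\sigma=1$ and write $\alpha=\alpha_{ev}e^{-p\tau/2}$. Changing $\alpha$ only rescales $f$. So given the mixture component, $D$ is a centered gaussian with covariance $I+e^\tau\Sigma$, where the prior law of $\Sigma$ does not depend on $\tau$.

In an eigenbasis of $\Sigma$, with eigenvalues $s_i$, put
$$\omega_i=\frac{e^\tau s_i}{1+e^\tau s_i},\qquad\Omega=\sum_i\omega_i,\qquad Y=\sum_i\omega_i(1-\omega_i)D_i^2.$$
The component's log likelihood $\ell(\tau)$ has derivative $(Y-\Omega)/2$. Since $|\Omega'|\le\Omega$ and $|Y'|\le Y$, we have
$$\ell''(\tau)\ge-\tfrac e2\big(Y(0)+\Omega(0)\big)\qquad\text{for }0\le\tau\le1.$$
The hyperprior contributes $\ell_0(\tau)=-ap\tau/2-\beta e^{-p\tau/2}$ to $\log\pi$, where $\beta=b\alpha_{ev}$. On the same range, $\ell_0''\ge-\frac e2p\beta$.

Let $E$ average over the posterior of the component at $\tau=0$. There $\Omega(0)$ is the trace of the posterior covariance of $Af$ given the component, so $E\Omega(0)\le G$. Stationarity of $\pi$ says that $E\ell'(0)+\ell_0'(0)=0$, that is,
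$$EY(0)+p\beta=E\Omega(0)+pa\le pg .$$
Hence $E[Y(0)+\Omega(0)]+p\beta\le4g$. Jensen's inequality and Taylor's theorem now give, for $0\le\tau\le1$,

$$\log\frac{\pi(\log\alpha)}{\max\pi}\ge E[\ell(\tau)-\ell(0)]+\ell_0(\tau)-\ell_0(0)\ge-3g\tau^2.$$

Thus $\pi\ge(\max\pi)/e$ on an interval of length at least $\frac12(1+3g)^{-1/2}$. Therefore $\max\pi\le2e\sqrt{1+3g}=o(\sqrt n)$, and lemma 1(c) applies. QED.

In the other direction, the threshold disappears if the unit ball is allowed to be asymmetric or nonconvex. Let $U(f)=\sum_if_i$ on the positive orthant and $U=\infty$ elsewhere. One exact measurement of $\sum_if_i$, with a positive value, fixes $U$. Every plug-in posterior then equals the true one. Here the unit ball is convex but not symmetric. Taking $U=|\sum_if_i|$ on the union of the positive and negative orthants gives the same conclusion for a ball that is symmetric but not convex.

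Three limits of the analysis remain. First, our hyperpriors are those of (1); truncating one at some $\alpha_{max}$, as in [16], changes each $\Delta(\kappa)$ by at most the posterior probability removed. Second, the entropic prior is not of the form (1) and is not covered. Third, we have proved the cube exactly optimal for Rényi divergences, but for total variation only up to a constant factor.
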